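# Adaptation by Nash games: a short proof, and a correction for curved constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Désidéri's theorem on prioritized optimization makes three assertions about a Nash game started at a constrained Pareto-optimal design: equilibria exist for small values of a parameter $\varepsilon$, the primary steering function changes by $O(\varepsilon^2)$, and the secondary cost functions decrease at an initial rate of at least $\sigma_B$. We analyze the game by solving one block-triangular linear system. We assume $C^2$ data, independent constraint gradients, and positive-definite Hessians for the steering function and its Lagrangian. The first two assertions follow without any smoothness hypothesis on the equilibria. The third is false as printed, as a three-variable example shows. It holds for all secondary cost functions exactly when an explicit matrix vanishes, for instance under affine constraints. For general constraints, the same proof yields all three assertions, with the same $\sigma_B$, after one correction of the first player's territory.

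**KEYWORDS** multi-objective optimization, Nash game, territory splitting, descent direction, implicit function theorem

**AMS CLASSIFICATION** 49M 90C 91A

## 1. Introduction

The criteria of an engineering design rarely have equal rank. A designer who has reached a good compromise between the dominant ones may wish to improve the others while giving up as little of that compromise as possible.

Désidéri [1] proposes to do this by a game; see also [2]. The design space is split into two territories, following [3]. One player defends the primary criteria under the constraints. The other gives a small weight $\varepsilon$ to a combination of the secondary criteria, chosen as in the Multiple Gradient Descent Algorithm [4].

The main theorem is stated in Section 2.4 of [1]. The argument given there, the only one we have examined, proceeds through four propositions on convex hulls, a compatibility proposition, Nash's existence theorem, a hypothesis that the equilibria form a $C^2$ curve, and separate asymptotic estimates of the two strategies.

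Another classical route is to apply the implicit function theorem to optimality conditions. It has been followed in particular:

- by Fiacco [5], for nonlinear programs;
- by Ratliff, Burden and Sastry [6, Proposition 2], for games without explicit constraints, non-degeneracy being assumed.

Diao, Dai and Zhang [7] give stability criteria for games in which each player constrains its own variables. We borrow the method of [5, 6], but none of these results. Our observation is that in the present game the linearized conditions are block-triangular. Solving them once proves non-degeneracy and gives the tangent to the curve of equilibria, and the theorem is read from this tangent.

The calculation also shows that **the third assertion of the theorem is false as printed**, so it cannot be proved in that form. Under hypotheses (H1)–(H3) below, which are the standing assumptions of [1] made explicit, we establish:

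- the first two assertions, for the original game;
- the exact rate for the original game, and a necessary and sufficient condition for the printed rate to hold for all secondary criteria;
- all three assertions, for arbitrary $C^2$ constraints, after a correction of the first player's territory. The correction changes nothing when that condition holds.

Section 2 defines the game and states the theorem. Section 3 contains the proof. Section 4 gives the counterexample and examines the uncorrected method.

## 2. Nash-game-based adaptation

### 2.1. Problem definition

Let $f_1,\dots,f_M$ be positive cost functions and $c=(c_1,\dots,c_K)$ a vector of constraints, all of class $C^2$ on an open subset of $\mathbb R^n$. The first $m$ cost functions are primary and the others secondary ($1\le m<M$). A star denotes evaluation at the starting point $x^\star$, and $^t$ denotes transposition.

**(H1)** One has $c^\star=0$, the gradients $\nabla c_k^\star$ are linearly independent, and $x^\star$ is Pareto-stationary:

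$$\sum_{j\le m}\alpha_j\frac{P\nabla f_j^\star}{f_j^\star}=0,\qquad \alpha_j\ge0,\qquad\sum_{j\le m}\alpha_j=1 .$$

Here $P$ is the orthogonal projector onto the tangent space $T=\{\nabla c_1^\star,\dots,\nabla c_K^\star\}^\perp$.

### 2.2. Convex hull and common descent direction

The following classical fact [1, 4] is all that is needed.

**Proposition 2.1.** *Let $\omega=\sum_j\alpha_jg_j$ be the element of least Euclidean norm in the convex hull of finitely many vectors $g_j$, written as a convex combination. Then $g_j^t\omega\ge\|\omega\|^2$ for all $j$, with equality if $\alpha_j>0$.*

*Proof.* The function $\theta\mapsto\|\omega+\theta(g_j-\omega)\|^2$ is minimal on $[0,1]$ at $\theta=0$, so $(g_j-\omega)^t\omega\ge0$. These nonnegative numbers, weighted by the $\alpha_j$, add up to zero. □

### 2.3. Preliminary calculations

**Primary steering function.** For a constant $\gamma\ge0$ (denoted $c$ in [1]), let

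$$f_A^+(x)=\sum_{j\le m}\alpha_j\frac{f_j(x)}{f_j^\star}+\frac\gamma2\|x-x^\star\|^2,\qquad L(x,\lambda)=f_A^+(x)+\lambda^tc(x).$$

By (H1), there is a unique $\lambda^\star$, independent of $\gamma$, such that $\nabla_xL(x^\star,\lambda^\star)=0$. The "convexity fix" of [1] chooses $\gamma$ to convexify both $f_A^+$ and its Lagrangian. We read it as follows.

**(H2)** The matrices $H=\nabla^2f_A^+(x^\star)$ and $W=\nabla_x^2L(x^\star,\lambda^\star)$ are positive-definite.

If they are only semi-definite, any increase of $\gamma$ gives (H2).

**Territory splitting.** A splitting is an invertible matrix $\Omega=(\Omega_z\ \Omega_y\ \Omega_v)$, with blocks of $K$, $n-K-p$ and $p\ge1$ columns, such that the columns of $\Omega_y$ and $\Omega_v$ lie in $T$. All functions are regarded as functions of $(z,y,v)$ through

$$x=x^\star+\Omega_zz+\Omega_yy+\Omega_vv,\qquad u=(z,y).$$

By (H1), at the origin,

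$$\partial c/\partial y=0,\qquad \partial c/\partial v=0,\qquad C:=\partial c/\partial z\ \text{ is invertible}.\tag{1}$$

For $a,b\in\{z,y,v\}$, write $H_{ab}=\Omega_a^tH\Omega_b$ and $W_{ab}=\Omega_a^tW\Omega_b$. The diagonal blocks are positive-definite by (H2). Put

$$S=H_{vv},\qquad R=W_{yy}^{-1}W_{yv}.$$

Two splittings are considered.

- The *spectral splitting* is that of [1]. The columns of $\Omega$ are orthonormal eigenvectors of $PHP$. The first $K$ span $T^\perp$, and the others are arranged by decreasing eigenvalue. Hence $H_{vy}=0$.
- The *conjugate splitting* is obtained from the spectral one by a Gram–Schmidt step for the scalar product defined by $W$:
$$\Omega_y\ \longleftarrow\ \Omega_y-\Omega_vW_{vv}^{-1}W_{vy}.\tag{2}$$
The new block $W_{vy}$ is zero, hence $R=0$. The two splittings coincide if the spectral one already has $R=0$.

In both cases,

$$H_{vy}R=0.\tag{3}$$

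**Secondary steering function.** For $j>m$, let $g_j=S^{-1/2}\nabla_vf_j^\star/f_j^\star$. Let $\omega=\sum_{j>m}\alpha_jg_j$ be the element of least norm in their convex hull, and set

$$\sigma_B=\|\omega\|^2,\qquad f_B=\sum_{j>m}\alpha_j\frac{f_j}{f_j^\star},\qquad\text{so that}\quad\nabla_vf_B^\star=S^{1/2}\omega.\tag{4}$$

These objects depend on the splitting only through $\Omega_v$. They are therefore those of [1] for both splittings.

### 2.4. Nash game and statement of the result

Let $f_{AB}=(1-\varepsilon)f_A^++\varepsilon f_B$. Each player regards the other's strategy as fixed:

- *Player A* minimizes $f_A^+$ over $\|u\|\le B_u$, subject to $c=0$;
- *Player B* minimizes $f_{AB}$ over $\|v\|\le B_v$, regardless of $c$.

As in [1], the positive bounds $B_u$, $B_v$ delimit a region where the convexity fix is effective.

**(H3)** The set $D=\{\|u\|\le B_u,\ \|v\|\le B_v\}$ lies in the domain of the data, and the Hessians of $f_A^+$ and $L(\cdot,\lambda^\star)$ are positive-definite on $D$.

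For small bounds, this follows from (H2).

**Theorem 2.2.** *Assume (H1)–(H3), and use either splitting. There exist $\varepsilon_0>0$ and a $C^1$ curve $\bar x_\varepsilon$, $0\le\varepsilon\le\varepsilon_0$, with the following properties, where*

$$\phi_A(\varepsilon)=f_A^+(\bar x_\varepsilon),\qquad\phi_B(\varepsilon)=f_B(\bar x_\varepsilon),\qquad\phi_j(\varepsilon)=f_j(\bar x_\varepsilon)/f_j^\star .$$

**(i)** *The point $\bar x_\varepsilon$ is a Nash equilibrium, the only one in a fixed neighborhood of $x^\star$, and $\bar x_0=x^\star$.*

**(ii)** *One has $\phi_A(\varepsilon)=1+O(\varepsilon^2)$; in particular $\phi_A'(0)=0$.*

**(iii)** *For every $j>m$,*

$$\phi_j'(0)=-g_j^t\omega+\rho_j,\qquad\rho_j=\frac{(\nabla_yf_j^\star)^t}{f_j^\star}\,R\,S^{-1/2}\omega.\tag{5}$$

*If $R=0$, which is always so for the conjugate splitting, then*

$$\phi_B'(0)=-\sigma_B,\qquad\phi_j'(0)\le-\sigma_B\quad(j>m),\tag{6}$$

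*with equality in the last relation whenever $\alpha_j>0$.*

The theorem of [1] asserts existence, compatibility, (ii) and (6) for the spectral splitting, without the condition $R=0$.

## 3. Convergence rate

This section proves Theorem 2.2. We use the implicit function theorem in the following form. Let $E(\xi,\varepsilon)$ be of class $C^1$ and vanish at $(\xi^\star,0)$, and let $\partial E/\partial\xi$ be invertible there. Then the nearby zeros of $E$ form the graph of a $C^1$ function $\varepsilon\mapsto\xi_\varepsilon$, whose derivative at $0$ solves the linearized equation.

### 3.1. Compatibility and linearization

The stationarity conditions of the two players form a square $C^1$ system in $\xi=(z,y,v,\lambda)$:

$$c=0,\qquad\nabla_yL=0,\qquad\nabla_vf_{AB}=0,\qquad\nabla_zL=0.\tag{7}$$

It holds at $\xi^\star=(0,0,0,\lambda^\star)$ for $\varepsilon=0$. Indeed $c^\star=0$ and $\nabla_xL^\star=0$, and (1) gives $\nabla_vf_A^+=\nabla_vL=0$ at that point. By (1) and (4), the linearization of (7) there is

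$$\begin{aligned}
C\dot z&=0,\\
W_{yz}\dot z+W_{yy}\dot y+W_{yv}\dot v&=0,\\
H_{vz}\dot z+H_{vy}\dot y+S\dot v&=-\dot\varepsilon\,S^{1/2}\omega,\\
W_{zz}\dot z+W_{zy}\dot y+W_{zv}\dot v+C^t\dot\lambda&=0.
\end{aligned}$$

Read these lines in order. The first gives $\dot z=0$, and the second gives $\dot y=-R\dot v$. Then $H_{vy}\dot y=0$ by (3), so the third determines $\dot v$. The fourth determines $\dot\lambda$.

For $\dot\varepsilon=0$ all the unknowns vanish, so the Jacobian in $\xi$ is invertible. The implicit function theorem gives a $C^1$ solution $(\bar x_\varepsilon,\lambda_\varepsilon)$ of (7) through $(x^\star,\lambda^\star)$. Taking $\dot\varepsilon=1$ gives its tangent:

$$\bar z'(0)=0,\qquad\bar y'(0)=RS^{-1/2}\omega,\qquad\bar v'(0)=-S^{-1/2}\omega.\tag{8}$$

### 3.2. Continuum of Nash equilibria

For small $\varepsilon$, the point $\bar x_\varepsilon=(\bar u,\bar v)$ lies in $D$. By (H3) and compactness, $f_{AB}$ and $L(\cdot,\lambda_\varepsilon)$ are also convex on $D$.

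A stationary point of a convex function is a minimizer. Hence, by (7), $\bar v$ is a best reply of *Player B*, and $\bar u$ minimizes $L(\cdot,\bar v,\lambda_\varepsilon)$ over $\|u\|\le B_u$. The strategy $\bar u$ is feasible, and $L=f_A^+$ wherever $c=0$. So $\bar u$ is a best reply of *Player A*.

Conversely, at an equilibrium close to $x^\star$ the bounds are inactive and $\partial c/\partial z$ is invertible. By Lagrange's multiplier rule, this equilibrium solves (7) for some $\lambda$. The last equation of (7) expresses $\lambda$ as a continuous function of the point, so $\lambda$ is close to $\lambda^\star$. The equilibrium is therefore $\bar x_\varepsilon$. This proves (i).

### 3.3. Variation of the primary steering function

The $C^2$ function $L(\cdot,\lambda^\star)$ is stationary at $x^\star$, where it equals $1$. Since $c(\bar x_\varepsilon)=0$,

$$\phi_A(\varepsilon)=L(\bar x_\varepsilon,\lambda^\star)=1+O(\|\bar x_\varepsilon-x^\star\|^2)=1+O(\varepsilon^2).$$

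This proves (ii).

### 3.4. Variation of the secondary cost functions

The chain rule and (8) give (5). If $R=0$, then $\phi_j'(0)=-g_j^t\omega$. Summing with the weights $\alpha_j$ gives $\phi_B'(0)=-\|\omega\|^2$, and Proposition 2.1 gives the rest of (iii). This completes the proof. □

**Remark 1.** When $R=0$ and $\sigma_B>0$, every secondary cost function thus satisfies $\phi_j(\varepsilon)\le1-\sigma_B\varepsilon+o(\varepsilon)$.

**Remark 2.** Hypothesis 1 of [1], the $C^2$ regularity of the continuum, has not been used. For $C^3$ data it holds automatically, since (7) is then a $C^2$ system.

## 4. Illustration: the effect of constraint curvature

### 4.1. A counterexample to the printed rate

Take $n=3$, $K=m=p=1$, $M=2$, $\gamma=0$ and $x^\star=0$. On the cube $|z|,|y|,|v|<\frac15$, consider the positive cost functions and the constraint

$$f_1=1+z+\tfrac12z^2+y^2+\tfrac12v^2,\qquad f_2=1+4y+v,\qquad c_1=z-yv .$$

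Let $B_u=B_v=\frac1{10}$. One finds $\lambda^\star=-1$ and

$$L(\cdot,\lambda^\star)=1+\tfrac12z^2+\tfrac12y^2+\tfrac12(y+v)^2 .$$

So the origin is the unique constrained minimizer of $f_1$, and (H1)–(H3) hold. Since $PHP=\operatorname{diag}(0,2,1)$, the spectral splitting is $\Omega=I$. The requirement $1\le p<n-K$ of [1] is met, and $S=\sigma_B=1$. The printed theorem predicts $\phi_B'(0)=-1$.

The game can be solved by hand. *Player B* minimizes $\frac12(1-\varepsilon)v^2+\varepsilon v$, whatever $u$ is. *Player A* must take $z=yv$, and then minimizes $yv+(1+\frac12v^2)y^2$. For small $\varepsilon$, the unique equilibrium is therefore

$$\bar v=-\frac{\varepsilon}{1-\varepsilon},\qquad\bar y=-\frac{\bar v}{2+\bar v^2},\qquad\bar z=\bar y\,\bar v .$$

Consequently

$$\phi_B(\varepsilon)=1-\bar v\,\frac{2-\bar v^2}{2+\bar v^2}=1+\varepsilon+O(\varepsilon^2).$$

The secondary cost function *increases*, in agreement with (5) for $R=\frac12$.

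No other choice of $\gamma$ restores the printed identity, since (5) gives

$$\phi_B'(0)=-\sigma_B\Big(1-\frac{4}{2+\gamma}\Big),\qquad\sigma_B=\frac1{1+\gamma}.$$

On the other hand, for $\gamma=0$, correction (2) replaces $\Omega_y$ by $(0,1,-1)^t$, and then $\phi_B'(0)=-1$ by (6).

**Remark 3.** The step of [1] that fails is estimate (50), in its Section 3.4.2, which makes $\bar u$ a second-order quantity. It treats the territory of *Player A* as normal to the constraint manifold. That territory also contains the $n-K-p$ tangent directions $\Omega_y$, and in the example $\bar y\sim\varepsilon/2$.

### 4.2. Range of validity of the spectral splitting

For the spectral splitting $H_{yv}=0$, so

$$W_{yv}=\sum_k\lambda_k^\star\,\Omega_y^t(\nabla^2c_k^\star)\,\Omega_v .$$

Thus $R=0$, and the theorem of [1] holds as printed, when the constraints are affine or when $\lambda^\star=0$. In the sandwich-panel problem of [1], stationarity in the slack variable reads $2\lambda^\star x_5^\star=0$. So $\lambda^\star=0$ at any starting point where the thickness bound is inactive.

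**Proposition 4.1.** *Assume (H1)–(H3), and use the spectral splitting.*

**(a)** *Relations (6) hold for every choice of secondary cost functions if and only if $R=0$. If $R\ne0$, there is a smooth positive secondary cost function for which $\sigma_B>0$ and $\phi_B'(0)>0$.*

**(b)** *Fix the cost functions, the constraints and $\Omega$, and suppose $\sigma_B>0$. Then, as $\gamma\to\infty$,*

$$\phi_B'(0)=-\sigma_B\big(1+O(1/\gamma)\big),\qquad\phi_j'(0)\le-\sigma_B\big(1-O(1/\gamma)\big)\quad(j>m).$$

*Proof.* (a) Sufficiency is Theorem 2.2. If $R\neq0$, choose $b$ such that $d=RS^{-1}b\ne0$, and take $\exp(b^tv+\kappa\,d^ty)$ as the only secondary cost function. Then $\omega=S^{-1/2}b\neq0$, and (5) gives

$$\phi_B'(0)=-b^tS^{-1}b+\kappa\|d\|^2 .$$

This is positive for large $\kappa$.

(b) Increasing $\gamma$ adds a multiple of $P$ to $PHP$, so $\Omega$ remains a spectral splitting. The matrices $S-\gamma I$, $W_{yy}-\gamma I$ and $W_{yv}$ do not depend on $\gamma$. Hence $\|R\|=O(1/\gamma)$ and $\|S^{1/2}\|\,\|S^{-1/2}\|\to1$.

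Let $\delta$ be the distance from $0$ to the convex hull of the vectors $\nabla_vf_j^\star/f_j^\star$, $j>m$. It does not depend on $\gamma$, and it is positive because $\sigma_B>0$. By (4), $\delta\le\|S^{1/2}\|\,\|\omega\|$. Therefore

$$\frac{|\rho_j|}{\sigma_B}\le\frac{\|\nabla_yf_j^\star\|}{f_j^\star}\cdot\frac{\|R\|\,\|S^{-1/2}\|\,\|S^{1/2}\|}{\delta}=O(1/\gamma).$$

The conclusion follows from (5) and Proposition 2.1. □

## 5. Conclusion and perspective

Under (H1)–(H3), one triangular linear system gives the existence, local uniqueness and differentiability of the continuum of Nash equilibria, together with its tangent. The second-order preservation of the primary steering function holds as announced in [1].

The announced secondary rate holds for all secondary criteria exactly when the tangent parts of the two territories are conjugate for the Hessian of the Lagrangian. Correction (2) enforces this at the price of one linear solve with a $p\times p$ matrix, and leaves $f_B$ and $\sigma_B$ unchanged. Without it, and provided $\sigma_B>0$, descent is still guaranteed for a large enough convexity constant.

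These results concern small $\varepsilon$. The effect of the correction farther along the continuum remains to be studied.
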